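# The separation needed for stable multivariate Vandermonde matrices depends on the number of nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to absolute constants, the separation that guarantees a bounded condition number for Vandermonde matrices with $M$ nodes on the $d$-dimensional torus. Measured in the maximum norm and multiplied by the polynomial degree, it is of order $\sqrt M$ for $M\le d$, of order $\sqrt{d\log M/\log(\mathrm ed/\log M)}$ for $d\le M\le \mathrm e^d$, and of order $d$ beyond. If $d\to\infty$ and $\log M/\log^2d\to\infty$, we also find the worst-case extreme singular values at this threshold, up to a factor $1+o(1)$. They are given by a univariate Hilbert inequality with an entropy constraint. In particular, for separation $\beta d$ with any fixed $\beta>0$ and arbitrarily many nodes, the worst-case condition number tends to $\mathrm e^{1/\beta}$.

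## 1 Introduction

The noise sensitivity of Prony-type and subspace methods is controlled by the extreme singular values of Vandermonde matrices with nodes on the unit circle. In one variable, with $N$ monomials and node separation $q$, the squared singular values lie between $N-1/q$ and $N+1/q$, see [1, 14].

For $d$ variables, Kunis, Nagel and Strotmann [11], building on [12], identified linear growth of $qN$ in $d$ as the condition for a uniformly bounded condition number. Their obstruction to anything weaker is the equispaced grid. Li [13] obtained explicit bounds in the linear regime from a minorant of Barton [2]. Clustered nodes are treated in [5, 10, 13], and radially weighted frequencies in [7].

The grid has at least $2^d$ nodes, far more than a sparse signal in high dimension. We therefore ask: *how much separation do $M$ nodes need, and how large can the condition number be at that separation?*

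Theorem 3.5 answers the first part for all $d$ and $M$, up to absolute constants. The main result, Theorem 4.7, concerns the second part. Let $d\to\infty$ and $\log M/\log^2d\to\infty$, and suppose that
$$\tau=\frac d\alpha\,\Lambda\Big(\frac{\log M}d\Big)$$
stays bounded, where $\Lambda$ is the univariate function of Definition 4.1. Then the worst condition number of at most $M$ nodes with $qN\ge\alpha$ is $\mathrm e^\tau+o(1)$.

This gives a new bound even without a restriction on $M$. For $qN\ge\beta d$ with fixed $\beta>0$ and $d\to\infty$, the squared smallest singular value is at least $(\mathrm e^{-1/\beta}-o(1))N^d$, and this is optimal. The best earlier bound known to us has $2-\mathrm e^{1/\beta}$ in place of $\mathrm e^{-1/\beta}$ and is void for $\beta\le1/\log2$. Table 2.1 compares the results.

For nodes in $\{0,t\}^d$, our question is to first order the Faber–Krahn problem for the Hamming cube, studied in [3, 6, 16]. This is the source of the Hamming balls in Theorem 3.5. Lemma 3.2 is a tensorization argument of the kind used for hypercontractivity [4, 8], and the weights in Lemma 4.4 come from the proof of Han's inequality [9]. The main difficulty is that general separated sets have no product structure.

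## 2 Preliminaries and previous results

Let $\mathbb T=\mathbb R/\mathbb Z$, let $|t|$ be the distance from $t$ to $\mathbb Z$, and put $e(t)=\mathrm e^{2\pi it}$. A finite set $\Omega\subset\mathbb T^d$ is *$q$-separated* if any two of its nodes have distance at least $q$ in some coordinate. We study
$$A=\big(e(\nu\cdot t)\big)_{t\in\Omega,\ \nu\in\{0,\dots,N-1\}^d}.$$
For $f:\mathbb T\to\mathbb C$ write $f[\Omega]=\big(\prod_{s=1}^df(t_s-t'_s)\big)_{t,t'\in\Omega}$. Then
$$G:=N^{-d}AA^*=D_N[\Omega],\qquad D_N(t)=\frac1N\sum_{\nu=0}^{N-1}e(\nu t)=\frac{e(Nt)-1}{N(e(t)-1)},$$
and $\operatorname{cond}(A)^2=\lambda_{\max}(G)/\lambda_{\min}(G)$.

Given $d$, $M\ge2$ and $\alpha\ge1$, call $(N,\Omega)$ *admissible* if $2\le|\Omega|\le M$ and $\Omega$ is $q$-separated with $q=\alpha/N$. Note that then $q\le1/2$. Taking extrema over all admissible pairs, define
$$\lambda_-=\inf\lambda_{\min}(G),\qquad\lambda_+=\sup\lambda_{\max}(G),\qquad\kappa=\sup\operatorname{cond}(A).$$
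The threshold will be
$$\Theta=m\,\omega\Big(\frac{\log M}m\Big),\qquad m=\min\{d,M-1\},\qquad\omega(h)=\begin{cases}\sqrt{h/\log(\mathrm e/h)},&0<h\le1,\\1,&h\ge1.\end{cases}$$
It has the three orders of magnitude listed in the abstract. The function $\omega$ is nondecreasing and $\omega(h)\ge\min\{1,h\}$, so $\Theta\ge\log2$.

**Theorem 2.1 (known results).**

1. [11, Thm. 2.1] For $\Omega=\frac1n\{0,\dots,n-1\}^d$, $q=1/n$ and $qN\ge1$, the extreme eigenvalues of $G$ are $(\lfloor qN\rfloor/qN)^d$ and $(\lceil qN\rceil/qN)^d$.
2. [15] For $q$-separated points $t_j\in\mathbb T$, the matrix with zero diagonal and entries $q/\sin\pi(t_j-t_l)$ has norm at most $1$.

| Source | Condition | Conclusion |
|---|---|---|
| Gershgorin's theorem | $qN\ge M-1$ | $\operatorname{cond}(A)\le\sqrt3$ |
| Theorem 3.5 | $qN\ge C\Theta$ | $\operatorname{cond}(A)\le2$; the order $\Theta$ is optimal |
| [13, Thm. 2.3] | $q(N-1)\ge\beta d$, $\beta\ge1/\log2$, $N$ odd, $d\ge2$ | $\lambda_{\min}(G)\ge2-\mathrm e^{1/\beta}$ |
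| Corollary 5.1 | $qN\ge\beta d$, $\beta>0$ fixed, $d\to\infty$ | $\lambda_{\min}(G)\ge\mathrm e^{-1/\beta}-o(1)$; optimal |

*Table 2.1: Conditions for a bounded condition number.*

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $B|_X$ for a principal submatrix and $\circ$ for the entrywise product. The entropy of a unit vector is $H(v)=\sum_j|v_j|^2\log|v_j|^{-2}$. Four standard facts are used throughout.

- **Domination.** If $|B_{jl}|\le B'_{jl}$ for all $j,l$, then $\|B\|\le\|B'\|$.
- **Schur products.** If $U\succeq0$ has unit diagonal, then any bound $D^-\preceq B\preceq D^+$ by diagonal matrices also holds for $U\circ B$.
- **Gibbs' inequality.** If $w_j>0$ and $\sum w_j\le1$, then $H(v)\le\sum|v_j|^2\log(1/w_j)$.
- **Splitting.** If $B$ is Hermitian, $v=v'+v''$ and $\gamma>0$, then
$$|\langle Bv,v\rangle-\langle Bv',v'\rangle|\le\gamma\|v'\|^2+\big(\|B\|+\|B\|^2/\gamma\big)\|v''\|^2.\tag{2.1}$$

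## 3 The threshold via a majorizing kernel

We start with a univariate estimate and a way to lift it to $d$ variables.

**Lemma 3.1.** Let $t_0,\dots,t_J\in\mathbb T$ be $q$-separated and put $x_{jl}=|t_j-t_l|/q$. Let $v$ be a unit vector whose largest entry in modulus is $v_0$, and let $p=1-|v_0|^2$, $H=H(v)$ and $0<h\le1$. Then
$$\sum_{j\ne l,\ j,l\ge1}\frac{|v_jv_l|}{x_{jl}}\le16H,\qquad2\sqrt p\le C_h\,\omega(h)\Big(1+\frac Hh\Big),$$
where $C_h$ is bounded and tends to $1$ as $h\to0$. Consequently,
$$\sum_{j\ne l}\frac{|v_jv_l|}{x_{jl}}\le C\omega(h)\Big(1+\frac Hh\Big).\tag{3.1}$$

*Proof.* Put $w_j=|v_j|^2$, so that $w_j\le\min\{p,1/2\}$ for $j\ge1$. Fix $j\ge1$ with $w_j>0$ and consider the $l\ne j$ with $w_l\le w_j$. By separation, those with $x_{jl}\le1/w_j$ contribute at most $2w_j(1+\log(1/w_j))$. The others satisfy $\sum x_{jl}^{-2}\le4w_j$, so by Cauchy–Schwarz they contribute at most $2w_j$. The total is at most $8w_j\log(1/w_j)$, and symmetry gives the first claim.

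We have $H\ge\log(1/w_0)\ge p$ and $H\ge p\log(1/p)$. Fix $\delta\in(0,1)$ and let $p_1=(h/\mathrm e)^{1-\delta}$ and $\omega=\omega(h)$. If $p\le p_1$, then $p\le H/((1-\delta)\log(\mathrm e/h))$, and hence
$$2\sqrt p\le\omega+\frac p\omega\le\omega\Big(1+\frac H{(1-\delta)h}\Big).$$
If $p>p_1$, then
$$2\sqrt p\le\frac{2H}{\sqrt{p_1}}=2\sqrt{\mathrm e(h/\mathrm e)^\delta\log(\mathrm e/h)}\cdot\frac{\omega H}h,$$
where the root is bounded and tends to zero with $h$. This proves the second claim.

Finally, the terms of (3.1) containing $v_0$ sum to at most $C\sqrt p$, and $H\le\omega H/h$. ∎

**Lemma 3.2.** Let $T_s\succeq0$ be matrices indexed by finite sets $\mathcal X_s$. Suppose that $\langle T_sv,v\rangle\le1+a+uH(v)$ for all unit vectors $v$, where $a,u\ge0$. Then every nonempty $X\subset\mathcal X_1\times\dots\times\mathcal X_d$ satisfies
$$\big\|(T_1\otimes\dots\otimes T_d)|_X\big\|\le\mathrm e^{ad}|X|^u.$$
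If all $T_s$ have unit diagonal, $d$ may be replaced by $\min\{d,|X|-1\}$ on the right.

*Proof.* We use induction on $d$. Let $X_y$ be the nonempty slices of $X$ with first coordinate $y$, and let $w_y=|X_y|/|X|$. On these $y$, Gibbs' inequality gives
$$T_1\preceq\operatorname{diag}\big(1+a+u\log(1/w_y)\big)\preceq\mathrm e^a\operatorname{diag}(w_y^{-u}).$$
Tensor with $T_2\otimes\dots\otimes T_d$ and restrict to $X$. The right side becomes block diagonal, with blocks of norm at most $\mathrm e^aw_y^{-u}\mathrm e^{a(d-1)}|X_y|^u=\mathrm e^{ad}|X|^u$.

For the last claim, note that $T_1$ contributes the factor $1$ if there is only one slice. Otherwise all slices have at most $|X|-1$ points. ∎

Randomly shifted cells transfer this to sets without product structure. From now on we write
$$x=|t|/q,\qquad b(x)=x^{-1}(1+x/K)^{-1/2},$$
where $K\ge1$ is a parameter.

**Lemma 3.3.** There are absolute constants $c_0,\alpha_0>0$ such that the following holds. For $q\le1/2$, $\alpha\ge\alpha_0$ and $K\ge1$ there is a function $\rho\ge0$ on $\mathbb T$ with $\rho(0)=1$ and
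$$\rho(t)\ge\max\{1-12x^2,c_0\}\quad(x\le\tfrac12),\qquad\rho(t)\ge3b(x)/\alpha\quad(x\ge\tfrac12).$$
Every $q$-separated set $\Omega$ with at most $M$ nodes satisfies
$$\|\rho[\Omega]\|\le\mathrm e^{Cd\log(2K)/\alpha},\qquad\text{and}\qquad\|\rho[\Omega]\|\le\mathrm e^{C\Theta/\alpha}\ \text{ if }\log M\le m.$$

*Proof.* Let $\varphi(z)=\sqrt2\sin\pi z$ on $[0,1]$ and $\varphi=0$ elsewhere. Its autocorrelation $\chi(z)=\int\varphi(z')\varphi(z'+z)\,dz'$ is positive on $(-1,1)$, vanishes elsewhere, and satisfies $1-\pi^2z^2/2\le\chi(z)\le1$. Put $c_0=\min_{|z|\le3/4}\chi(z)$, $C_0=12/c_0$ and $n=\lceil1/q\rceil$.

Let $B$ be the circulant matrix on $\mathbb Z_n$ with $B(0)=0$ and $B(y)=b(|y|)$ otherwise, where $|y|$ is the cyclic distance. The sequence $2,b(1),b(2),\dots$ is convex and decreasing. On $0\le|y|\le n/2$ it is therefore a nonnegative combination of a constant and the positive semidefinite kernels $(j-|y|)_+$ with $j\le n/2$. Hence $B\succeq-2I$, and $T=I+C_0B/\alpha\succeq0$ for $\alpha\ge2C_0$. Define
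$$\rho(t)=\sum_{j\in\mathbb Z}T(j\bmod n)\,\chi(nt-j).$$

We have $x\le n|t|\le3x/2$. For $x\le1/2$, the term $j=0$ gives the stated lower bound. For $x\ge1/2$, the integer $j$ nearest to $nt$ has $|j|\le5x/2$, and its term is at least $c_0C_0b(5x/2)/\alpha\ge3b(x)/\alpha$.

Let $\theta$ be uniform in $[0,1)^d$ and label each node $t$ by $(\lfloor nt_s+\theta_s\rfloor)_s\in\mathbb Z_n^d$. Since $1/n\le q$, the labels are distinct; call their set $X$. Let $\Phi$ be the diagonal matrix with entries $\prod_s\varphi(\{nt_s+\theta_s\})$, where $\{\cdot\}$ is the fractional part. Then
$$\rho[\Omega]=\mathbb E\big[\Phi\,(T^{\otimes d}|_X)\,\Phi\big],\qquad\mathbb E\,\Phi^2=I.$$
It thus suffices to bound $\|T^{\otimes d}|_X\|$. The first bound follows from $\|B\|\le2\sum_{j\ge1}b(j)\le C\log(2K)$. For the second, put $h=\log M/m\le1$. By (3.1), Lemma 3.2 applies with $a=C\omega(h)/\alpha$ and $u=a/h$, and it gives $\mathrm e^{am}M^u=\mathrm e^{2am}$. ∎

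**Lemma 3.4.** Let $(N,\Omega)$ be admissible, with $\alpha$ larger than an absolute constant. For an integer $1\le L\le1/q$ put $K=1/(Lq)$, $N_\pm=N\pm(L-1)$ and $k_\pm=D_{N_\pm}D_L$. Then $|k_\pm|\le\rho$, and
$$(N_-/N)^d\lambda_{\min}(k_-[\Omega])\le\lambda_{\min}(G),\qquad\lambda_{\max}(G)\le(N_+/N)^d\lambda_{\max}(k_+[\Omega]).$$

*Proof.* The Fourier coefficients of $N_\pm k_\pm$ lie in $[0,1]$. Those of $N_-k_-$ vanish outside $\{0,\dots,N-1\}$, and those of $N_+k_+$ equal $1$ on $N$ consecutive integers. A frequency shift is a unitary similarity, so the eigenvalue bounds follow.

We have $N_\pm\ge N/2$. The elementary estimates $|D_n(t)|\le1/(2n|t|)$ and, for $n\ge2$, $|D_n(t)|\le1-c\min\{1,n^2t^2\}$ give
$$|k_\pm(t)|\le\frac{\min\{1,K/x\}}{\alpha x}\le\frac{\sqrt2\,b(x)}\alpha,\qquad|k_\pm(t)|\le1-2c_1\min\{1,\alpha^2x^2\}\tag{3.2}$$
with an absolute constant $c_1>0$. Fix $x_0\in(0,1/2)$ with $12x_0^2\le c_1$. For large $\alpha$,
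$$1-c_1\min\{1,\alpha^2x^2\}\le1-12x^2\le\rho(t)\qquad(x\le x_0).\tag{3.3}$$
So $|k_\pm|\le\rho$ for $x\le x_0$. For $x\ge x_0$ this follows from the first estimate in (3.2). ∎

**Theorem 3.5.** There are absolute constants $c,C>0$ such that, for all $d\ge1$, $M\ge2$ and $\alpha\ge1$,
$$\kappa^2\ge1+c\,\Theta/\alpha,\qquad\text{and}\qquad\kappa\le1+C\,\Theta/\alpha\quad\text{if }\alpha\ge C\Theta.$$

*Proof.* Let $\alpha\ge C\Theta$. If $\log M\le m$, take $L=1$. Otherwise $m=d=\Theta$, and we take $L=\lfloor1/q\rfloor$, so that $K\le2$ and $|N_\pm/N-1|\le1/\alpha$. The matrix $\rho[\Omega]$ is nonnegative with unit diagonal. In both cases, therefore,
$$\|k_\pm[\Omega]-I\|\le\|\rho[\Omega]-I\|=\|\rho[\Omega]\|-1\le\mathrm e^{C\Theta/\alpha}-1.$$
Lemma 3.4 yields the upper bound.

For the lower bound, let $\ell=\lceil\alpha\rceil+1/2$, $N\ge2\ell$ and $t=\ell/N$. Then $\epsilon=|D_N(t)|\ge1/(\pi\ell)$. Let $j$ be the largest integer not exceeding $m/2+1$ for which the Hamming ball of radius $j$ in $\{0,t\}^m$ has at most $M$ points. We have $j\ge1$. Let $\Omega$ be this ball, padded with zero coordinates.

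The matrix $G$ is unitarily similar to the matrix with entries $\epsilon^{\operatorname{dist}}$, where dist is the Hamming distance. The two outer layers of the ball form a biregular graph with degrees $j$ and $m-j+1$. Hence
$$\lambda_{\max}(G)\ge1+\epsilon\sqrt{jm/2},\qquad\lambda_{\min}(G)\le1.$$
It remains to show that $\Theta^2\le Cjm$. This is clear if $j\ge m/2$. Otherwise the ball of radius $j+1$ has more than $M$ points, so $\log M/m\le p\log(\mathrm e/p)$ with $p=(j+1)/m\le1$. This gives $\omega(\log M/m)^2\le Cp$, as required. ∎

## 4 Main result via a discrete model

The exact constant comes from the following univariate problem.

**Definition 4.1.** For finitely many $q$-separated points $t_j\in\mathbb T$, let $S$ be the Hermitian matrix with zero diagonal and entries
$$S_{jl}=\frac{2q}{e(t_j-t_l)-1}.$$
Let $\Lambda_q$ be the least concave majorant on $(0,\infty)$ of
$$h\mapsto\sup\{|\langle Sv,v\rangle|:\ \|v\|=1,\ H(v)\le h\},$$
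where the supremum also runs over the points. Put $\Lambda=\sup_{0<q\le1/2}\Lambda_q$.

A diagonal unitary matrix conjugates $S$ to the matrix with entries $q/(i\sin\pi(t_j-t_l))$. Thus $\|S\|\le1$. Moreover, by complex conjugation, the sign of $\langle Sv,v\rangle$ can be reversed without changing the moduli $|v_j|$.

Each $\Lambda_q$ is nonnegative and concave. Hence $\Lambda$ is nondecreasing, $\Lambda(h)/h$ is nonincreasing, and $\Lambda$ is continuous. For each $q$ and $h$, a supporting line provides $a,\mu\ge0$ with
$$a+\mu h\le\Lambda(h),\qquad|\langle Sv,v\rangle|\le a+\mu H(v)\tag{4.1}$$
for all $q$-separated points and all unit vectors $v$.

**Lemma 4.2.** We have $\Lambda\le1$ and $\Lambda(\log n)\ge1-1/n$ for integers $n\ge2$. As $h\to0$, we have $\Lambda(h)\sim\frac2{\sqrt3}\,\omega(h)$. In particular, $\Lambda\asymp\omega$ on $(0,\infty)$.

*Proof.* For $n$ equispaced points and $q=1/n$, the constant vector is an eigenvector of $S$ with eigenvalue $-(1-1/n)$. Together with $\|S\|\le1$, this proves the first two claims.

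The identity $\pi^2/\sin^2\pi t=\sum_{j\in\mathbb Z}(t+j)^{-2}$ and separation give $\sum_l|S_{0l}|^2\le1/3$. Also $|S_{jl}|\le1/(2x_{jl})$. Lemma 3.1 therefore yields, as $h\to0$,
$$|\langle Sv,v\rangle|\le2\sqrt{p/3}+8H(v)\le\Big(\frac1{\sqrt3}+o(1)\Big)\omega(h)\Big(1+\frac{H(v)}h\Big).$$
The right side is affine in $H(v)$, which proves the upper estimate.

Conversely, take $2J+1$ equispaced points, $q=1/(2J+1)$ and $s_J^2=\sum_j|S_{j0}|^2$. Then $s_J^2\ge\sum_{0<|j|\le J}(\pi j)^{-2}$, which tends to $1/3$. Set
$$v_0=\sqrt{1-p},\qquad v_j=\sqrt p\,S_{j0}/s_J\quad(j\ne0).\tag{4.2}$$
As $p\to0$, we have $\langle Sv,v\rangle\sim2s_J\sqrt p$ and $H(v)\sim p\log(1/p)$. For $p=(1-\delta)\omega(h)^2$, the entropy is asymptotic to $(1-\delta)h$. Let $J\to\infty$ and $\delta\to0$. ∎

In the next four lemmas we assume that
$$d\to\infty,\qquad\frac{\log M}{\log^2d}\to\infty,\qquad h=\frac{\log M}d,\qquad\tau=\frac{d\Lambda(h)}\alpha\to\tau_*\in(0,\infty).$$
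We write $\omega=\omega(h)$. Since $d\omega^2\ge\min\{d,\log M/\log(\mathrm ed)\}$, we have
$$m=d,\qquad\alpha\asymp d\omega,\qquad\log d=o(d\omega^2),\qquad d/\alpha^2\to0.\tag{4.3}$$
Parameters are fixed in the order $\varepsilon$; $\delta$; $\eta$ and $R$; $r$. The symbols $O$ and $o$ may depend on them and on $\tau_*$, but they are uniform over admissible pairs.

Fix $\varepsilon\in(0,1/2)$ and apply Lemma 3.4 with
$$L=\Big\lceil\frac\varepsilon{q\max\{1,d/\alpha\}}\Big\rceil.$$
Then $Lq\le1$ and $1-\varepsilon\le(N_\pm/N)^d\le\mathrm e^\varepsilon$. Also $K\le\max\{1,d/\alpha\}/\varepsilon$, so $K=O(\sqrt d)$, and $K=O(1)$ if $h\ge1$. Lemma 3.3 thus gives
$$\|\rho[\Omega]\|\le C_\varepsilon,\tag{4.4}$$
with $C_\varepsilon$ depending only on $\varepsilon$ and $\tau_*$. Let $(k,N')$ be either of $(k_\pm,N_\pm)$. We now replace $k$ by a kernel built from a single finite matrix.

Fix $\delta\in(0,1/4)$, $\eta\in(0,1)$ and an integer $R\ge\max\{8,1/\delta\}$. Put $n=\lceil R/q\rceil$ and $q'=R/n\le q$. For large $d$, we have $q'N'\ge(1-2\delta)\alpha$. Define Hermitian circulant matrices on $\mathbb Z_n$ by
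$$W(y)=\frac{2q'D_L(y/n)}{e(y/n)-1}\quad\text{for }R/4\le|y|\le d^2R,\qquad W(y)=0\quad\text{otherwise},\qquad V=\frac W{\eta q'N'}.$$

Without truncation, $W$ would be the Schur product of $(D_L((y-y')/n))$ with $R$ times a matrix from Definition 4.1, and would have norm at most $R$. The omitted entries with $|y|<R/4$ have absolute sum at most $R^2/4$. Those with $|y|>d^2R$ have absolute sum $O(K/d^2)=o(\omega)$. Using (3.1) for $h\le1$, we obtain for large $d$
$$\|W\|\le R^2,\qquad|\langle Wv,v\rangle|\le O(\omega)\big(1+H(v)/h\big)\quad(\|v\|=1).\tag{4.5}$$

Take $a,\mu$ from (4.1) for the separation $q'$. Suppose that the points of $Z\subset\mathbb Z_n$ have mutual distances at least $R$, and that $w>0$ on $Z$ with $\sum w\le1$. Gibbs' inequality and the Schur product bound give
$$\pm W|_Z\preceq\operatorname{diag}\big(a+\mu\log(1/w)+o(\omega)\big).\tag{4.6}$$

Let $\theta$ be uniform in $[0,1)$ and put $y(t)=\lfloor nt+\theta\rfloor\in\mathbb Z_n$. Independently, let $\sigma$ take the values $0,1,-1$ with probabilities $1-\eta,\eta/2,\eta/2$. With the positive definite functions $u_0=k$, $u_1(t)=e(N't)$ and $u_{-1}=1$, define
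$$\tilde k(t-t')=\mathbb E\Big[u_\sigma(t-t')\,(I+\sigma V)_{y(t),y(t')}\Big].$$

**Lemma 4.3.** If $\eta$ is small enough and $R$ is large enough in terms of $\delta$, then
$$\|\tilde k[\Omega]-k[\Omega]\|\le(1+o(1))\,\delta C_\varepsilon.$$

*Proof.* Averaging over $\theta$ amounts to linear interpolation. Put
$$s(t)=\frac{2D_L(t)}{N'(e(t)-1)},\qquad\Delta(t)=(1-n|t|)_+,$$
and let $\tilde s$ be the piecewise linear function with $\tilde s(y/n)=W(y)/(q'N')$. Then $k=\frac{e(N't)-1}2\,s$, and
$$\tilde k=\Delta\Big[(1-\eta)k+\eta\,\frac{e(N't)+1}2\Big]+\frac{e(N't)-1}2\,\tilde s.$$
We claim that
$$|k|+|\tilde k-k|/\delta\le(1+O(\alpha^{-2}))\,\rho.\tag{4.7}$$

*The case $x\ge1/2$.* Here $\Delta=0$, and the two grid points $y/n$ next to $t$ have $|y|\ge n|t|/2\ge R/4$. From $|D_L'(t)|\le C/|t|$ we get $|s'(t)|\le C/(Nt^2)$. If both grid points have $|y|\le d^2R$, it follows that
$$|\tilde s-s|\le\frac C{R\alpha x^2}\le\frac{Cb(x)}{R\alpha}.$$
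Otherwise $x\ge d^2/3$, and $|s|+|\tilde s|\le CK/(\alpha x^2)=o(1)\,b(x)/\alpha$. For large $R$ and $d$, both cases give $|\tilde k-k|\le\delta b(x)/\alpha$. Now (3.2) and Lemma 3.3 imply (4.7).

*The case $x\le1/2$.* We have $|\tilde s|\le C/\alpha$, and $\tilde s=0$ for $x\le1/16$. Also $(1-\Delta)|k|\le CR\min\{x,1/\alpha\}$. The functions $k$ and $(e(N't)+1)/2$ agree at zero. Their derivatives there differ by $\pi|L-2|\le\pi/q$, and their second derivatives are at most $CN^2$ in modulus. Their difference is thus at most $C\min\{1,x+\alpha^2x^2\}$. Altogether,
$$|\tilde k-k|\le C\eta\min\{1,\alpha^2x^2\}\mathbf 1_{x\le1/R}+CR\min\{x,1/\alpha\}.$$
Choose $C\eta/\delta\le c_1/2$ and $R>1/x_0$. By the inequality of arithmetic and geometric means,
$$\frac{CR}\delta\min\{x,1/\alpha\}\le\frac{c_1}2\min\{1,\alpha^2x^2\}+O(\alpha^{-2}).$$
For $x\le x_0$, (3.2) and (3.3) now bound the left side of (4.7) by $\rho+O(\alpha^{-2})$. For $x_0\le x\le1/2$, it is $O(1/\alpha)$. Since $\rho\ge c_0$ on both ranges, (4.7) follows.

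Expanding the products shows that, for any complex numbers $z_s,\tilde z_s$,
$$\Big|\prod_s\tilde z_s-\prod_sz_s\Big|\le\delta\prod_s\big(|z_s|+|\tilde z_s-z_s|/\delta\big).$$
Hence $\tilde k[\Omega]-k[\Omega]$ is dominated entrywise by $\delta(1+O(\alpha^{-2}))^d\rho[\Omega]$. Apply (4.3) and (4.4). ∎

Fix such $\eta$ and $R$. Let $W_s$ and $V_s$ denote $W$ and $V$ acting on coordinate $s$ of $\mathbb Z_n^d$. A *step* changes one coordinate of a point by at most $d^2R$. For fixed $r\in\mathbb N$, at most $P=(3d^3R)^r$ points lie within $r$ steps of a given point, and $\log P=O(\log d)$.

The next lemma replaces product structure. It uses that the $r$-step neighbourhood of a separated set is still separated along most coordinate lines.

**Lemma 4.4.** Let $X\subset\mathbb Z_n^d$ have at most $M$ points, any two of which have distance at least $R$ in some coordinate. Let $X^+$ be the set of points within $r$ steps of $X$. For large $d$ there are functions $g_s\ge0$ on $X^+$ with $g_s=O(1/\omega)$ and
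$$\pm W_s|_{X^+}\preceq\operatorname{diag}(g_s),\qquad\sum_{s=1}^dg_s(y)\le(1+3\delta)\,d\Lambda(h)\quad\text{for all }y\in X^+.$$

*Proof.* For $y\in Z\subset\mathbb Z_n^d$ define
$$w_s^Z(y)=\frac{|\{z\in Z:\ z_i=y_i\text{ for }i\le s\}|}{|\{z\in Z:\ z_i=y_i\text{ for }i<s\}|}.$$
Then $\prod_sw_s^Z(y)=1/|Z|$. Moreover, $w_s^Z$ sums to at most $1$ along each line in direction $s$.

For each integer $i$ with $|i|<R$, cut $\mathbb Z_n$ into consecutive arcs of $R$ points, starting at $i$, and possibly one shorter arc. Any two points at distance less than $R$ share an arc in one of these partitions.

Using one partition in all coordinates divides $\mathbb Z_n^d$ into boxes, each containing at most one point of $X$. A given box can be reached in $r$ steps from at most $P$ boxes. It therefore contains at most $P^2$ points of $X^+$.

Call $s$ *exceptional* for $y\in X^+$ if $w_s^{X^+\cap\mathcal B}(y)\le1/2$, where $\mathcal B$ is the box of $y$ in one of the partitions. By the product formula, each $y$ has at most $4R\log_2P$ exceptional directions. Suppose two points of $X^+$ on a line in direction $s$ have distance less than $R$. They share a box, so $s$ is exceptional for at least one of them.

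Put $\gamma=\delta\Lambda(h)$ and $\Gamma=R^2+R^4/\gamma=O(1/\omega)$, and define
$$g_s(y)=a+2\gamma+\begin{cases}\Gamma,&\text{if $s$ is exceptional for }y,\\\min\{\Gamma,\ \mu\log(1/w_s^{X^+}(y))\},&\text{otherwise.}\end{cases}$$
The matrix $W_s|_{X^+}$ is a direct sum over lines in direction $s$. On each line, the points with $g_s<a+2\gamma+\Gamma$ have mutual distances at least $R$. So (4.6) applies to them, with an error at most $\gamma$ for large $d$. The remaining points are handled by (2.1) and $\|W\|\le R^2$. This proves the matrix inequality.

Since $|X^+|\le MP$,
$$\sum_sg_s(y)\le d(a+\mu h)+2d\gamma+\mu\log P+4R\Gamma\log_2P.$$
The first two terms are at most $(1+2\delta)d\Lambda(h)$. The third is at most $d\Lambda(h)\log P/\log M$, and the fourth is $O(\log d/\omega)$. Both are $o(d\Lambda(h))$ by our assumptions and (4.3). ∎

**Lemma 4.5.** Put $\tau'=\tau(1+4\delta)/(1-2\delta)$. The spectrum of $\tilde k[\Omega]$ is contained in
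$$[\mathrm e^{-\tau'}-2\delta-o(1),\ \mathrm e^{\tau'}+2\delta+o(1)].$$

*Proof.* Use independent copies $\theta_s,\sigma_s$ in the $d$ coordinates. For every $\theta$, the labels $(y(t_s))_s$ of the nodes form a set $X$ as in Lemma 4.4, because $nq\ge R$. We have
$$\tilde k[\Omega]=\mathbb E\Big[U_\sigma\circ\Big(\prod_s(I+\sigma_sV_s)\Big)\Big|_X\Big],\tag{4.8}$$
where $U_\sigma=(\prod_su_{\sigma_s}(t_s-t_s'))_{t,t'}$ is positive semidefinite with unit diagonal.

Fix $\theta$ and put $F=\sum_s\sigma_sV_s$. The $V_s$ commute, and $d\|V\|^2=O(d/\alpha^2)\to0$. Hence the product in (4.8) lies between $(1-o(1))\mathrm e^F$ and $(1+o(1))\mathrm e^F$ in the semidefinite order.

We first need a crude bound. For large $d$, we have $\mathrm e^{\pm2\sigma_sV}\preceq(1+4\|V\|^2)I\pm2\sigma_sV$. By (4.5) and Lemma 3.2,
$$\|\mathrm e^{\pm2F}|_X\|\le\exp\big(O(d\omega/\alpha+d/\alpha^2)\big)\le C_2.$$
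Here $C_2\ge1$ does not depend on $d$, $\sigma$ or $r$. It follows that also $\|\mathrm e^F|_X\|\le C_2$. Now fix $r$ so that $2^{-r}(2C_2+\mathrm e^{2\tau'})\le\delta$ for all large $d$, and take the functions $g_s$ from Lemma 4.4.

For $y\in X^+$, the sum $\sum_s|\sigma_s|g_s(y)$ has independent terms of size $O(1/\omega)$ and mean at most $\eta(1+3\delta)d\Lambda(h)$. By Chernoff's inequality, the bound
$$\sum_s|\sigma_s|g_s(y)\le\eta(1+4\delta)d\Lambda(h)\tag{4.9}$$
fails with probability at most $\mathrm e^{-c'd\omega^2}$, where $c'>0$ is independent of $d$. Let $X_\sigma$ consist of the points of $X$ whose entire $r$-step neighbourhood satisfies (4.9). Each point of $X$ lies outside $X_\sigma$ with probability at most $P\mathrm e^{-c'd\omega^2}$, which is $o(1)$ by (4.3).

Let $Y$ be the $r$-step neighbourhood of $X_\sigma$. Lemma 4.4 and (4.9) give $\|F|_Y\|\le\tau'$. For a unit vector $v$ supported on $X_\sigma$, we have $\langle F^jv,v\rangle=\langle(F|_Y)^jv,v\rangle$ for all $j\le r$. For real $z$, the remainder of $\mathrm e^z$ after its Taylor polynomial of degree $r$ is at most $2^{-r}\mathrm e^{2|z|}$. Thus
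$$|\langle\mathrm e^Fv,v\rangle-\langle\mathrm e^{F|_Y}v,v\rangle|\le2^{-r}(2C_2+\mathrm e^{2\tau'})\le\delta.$$
So the spectrum of $\mathrm e^F|_{X_\sigma}$ lies in $[\mathrm e^{-\tau'}-\delta,\mathrm e^{\tau'}+\delta]$. Let $\Pi_\sigma$ be the diagonal projection onto $X\setminus X_\sigma$. By (2.1),
$$(\mathrm e^{-\tau'}-2\delta)I-O(1)\Pi_\sigma\preceq\mathrm e^F|_X\preceq(\mathrm e^{\tau'}+2\delta)I+O(1)\Pi_\sigma.$$
These bounds are diagonal, so they survive the Schur product in (4.8). Since $\|\mathbb E\,\Pi_\sigma\|=o(1)$, averaging completes the proof. ∎

It remains to construct matching node sets.

**Lemma 4.6.** There are admissible pairs that satisfy both $\lambda_{\max}(G)\ge\mathrm e^\tau-o(1)$ and $\lambda_{\min}(G)\le\mathrm e^{-\tau}+o(1)$.

*Proof.* We may assume that $h\to h_*\in[0,\infty]$. Fix $\delta>0$. We first find a fixed $q$ and, for $s=1,\dots,d-1$, $q$-separated point sets with matrices $S_s$ and unit vectors $v_s$, with the following properties.

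- The point sets are taken from a fixed finite list.
- The sum $\Sigma=\sum_s\langle S_sv_s,v_s\rangle$ satisfies $(1-\delta)d\Lambda(h)\le\Sigma=O(\alpha)$.
- The distribution $|\bigotimes_sv_s|^2$ gives mass $1-o(1)$ to the set $X$ of its atoms of weight at least $2/M$.

Note that $|X|\le M/2$.

If $h_*>0$, choose $h_1<h_*$ and $q$ with $\Lambda_q(h_1)>(1-\delta/2)\lim\Lambda(h)$. The concave majorant is approximated by convex combinations of two configurations with mean entropy at most $h_1$. Use these two configurations in the corresponding proportions. The third property is then the law of large numbers for the logarithm of the weight.

If $h_*=0$, use (4.2) in every coordinate, with $J$ large and $p=(1-\delta/2)\omega^2$. The negative logarithm of the weight has mean $(1-\delta/2+o(1))\log M$ and variance $O(dp\log^2p)$. The variance is $o(\log^2M)$ because $dp\to\infty$. So Chebyshev's inequality gives the third property.

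Let $N=\lceil(\alpha+1)/q\rceil$. By moving each univariate point $t_j$ by at most $1/(2N)$, we can prescribe the diagonal unitary matrix $U_s=\operatorname{diag}(e(Nt_j))$ at will. The separation remains at least $\alpha/N$. The univariate Gram matrices become
$$G_s=I+\frac1{2\alpha}(U_sS_sU_s^*-S_s)+O(\alpha^{-2}).$$

Let $v_s'$ have the same moduli as $v_s$ and the opposite value of the quadratic form. Choose either $z_s=v_s'$ and $U_s^*z_s=v_s$ for all $s$, or $z_s=v_s$ and $U_s^*z_s=v_s'$ for all $s$. For $z=\bigotimes z_s$ and $\mathcal G=\bigotimes G_s$, these two choices give
$$\lambda:=\langle\mathcal Gz,z\rangle=\exp(\pm\Sigma/\alpha+o(1)).$$
Since $\|G_sz_s\|^2=\langle G_sz_s,z_s\rangle^2+O(\alpha^{-2})$, we have $\|\mathcal Gz-\lambda z\|\to0$.

Let $z'$ be the restriction of $z$ to $X$, so that $\|z-z'\|\to0$. By (3.1), or by $\|S_s\|\le1$ if $h\ge1$, every unit vector $v$ satisfies
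$$\langle G_s^2v,v\rangle\le1+O(\alpha^{-2})+O(\omega/\alpha)\big(1+H(v)/h\big).$$
Lemma 3.2 gives $\|\mathcal Gz'\|^2\le\|\mathcal G^2|_X\|=O(1)$. Therefore
$$\langle\mathcal Gz',z'\rangle=\langle\mathcal Gz,z'\rangle+\langle z'-z,\mathcal Gz'\rangle=\lambda+o(1).$$

We have obtained one node set in $\mathbb T^{d-1}$ for each sign. Give one of them the last coordinate $0$ and the other the last coordinate $1/2$. Their union is admissible, and both Gram matrices are principal submatrices of its Gram matrix. Let $\delta\to0$ slowly. ∎

**Theorem 4.7.** Let $d\to\infty$, and let $M$ and $\alpha$ depend on $d$. Suppose that $\log M/\log^2d\to\infty$ and that
$$\tau=\frac d\alpha\,\Lambda\Big(\frac{\log M}d\Big)$$
is bounded. Then
$$\lambda_-=\mathrm e^{-\tau}+o(1),\qquad\lambda_+=\mathrm e^\tau+o(1),\qquad\kappa=\mathrm e^\tau+o(1).$$

*Proof.* By passing to subsequences, we may assume that $\tau\to\tau_*$. Lemma 4.2 gives $\tau\asymp\Theta/\alpha$, so the case $\tau_*=0$ follows from Theorem 3.5.

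Let $\tau_*>0$. Combine Lemmas 4.3 and 4.5 and let $\delta\to0$, noting that $C_\varepsilon$ does not depend on $\delta$. This places the spectra of $k_\pm[\Omega]$ in $[\mathrm e^{-\tau}-o(1),\mathrm e^\tau+o(1)]$. Lemma 3.4 and $\varepsilon\to0$ give the same for $G$. Lemma 4.6 provides the reverse inequalities. ∎

## 5 Further results

The limit is explicit at both ends of the range of $M$.

**Corollary 5.1.** Let $d\to\infty$.

1. If $\alpha/d\to\beta\in(0,\infty)$ and the number of nodes is unrestricted, then
$$\lambda_-\to\mathrm e^{-1/\beta},\qquad\lambda_+\to\mathrm e^{1/\beta},\qquad\kappa\to\mathrm e^{1/\beta}.$$
2. If $\log M/\log^2d\to\infty$ and $\log M=o(d)$, then
$$\kappa=\exp\bigg(\frac2{\sqrt3\,\alpha}\sqrt{\frac{d\log M}{\log(d/\log M)}}\bigg)+o(1),$$
provided that the exponent is bounded.

*Proof.* For the first part, given any sequence of node sets, apply Theorem 4.7 with some $M\ge\max\{|\Omega|,\mathrm e^{d^2}\}$ and use that $\Lambda(h)\to1$ as $h\to\infty$. The second part follows from Theorem 4.7 and Lemma 4.2. ∎

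**Remark 5.2.** In the setting of the first part, Theorem 2.1 shows that equispaced grids are asymptotically extremal for each of the two singular values separately. One takes $qN$ just below an integer for the smallest, and just above an integer for the largest. A single grid has condition number at most $\mathrm e^{1/(2\beta)}+o(1)$, the square root of the worst case.

For $\beta=4$, the optimal asymptotic bound is $\sigma_{\min}(A)\ge(\mathrm e^{-1/8}-o(1))N^{d/2}$, where $\mathrm e^{-1/8}\approx0.882$. The constant $0.9$ stated for $qN>4d$ in Theorem 4.2 of the March 2021 version of [11] is thus slightly too large. Indeed, the grid with $d=2$, $q=1/100$ and $N=898$ has $\sigma_{\min}(A)=800<0.9N$.

We do not have a closed formula for $\Lambda(h)$ at intermediate $h$. For $\log M=O(\log^2d)$, we obtain the order of the threshold but not the exact limit. Our results give no upper bound on the condition number when $\Theta/\alpha\to\infty$, which includes the logarithmic separation regime of [11].
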